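\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}

\title{A Short Proof of the Delay Optimality of Maximum Weighted Matching for Symmetric Parallel Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a slotted system in which $K$ servers are matched to $N$ queues over links that switch on and off at random. Halabian, Lambadaris and Lung showed that, when arrivals and links are i.i.d.\ Bernoulli, Maximum Weighted Matching (MWM) stochastically minimizes every cost that favors shorter and more balanced queues, and in particular the total backlog. We give a short, self-contained proof of their theorem. It consists of two elementary lemmas about a single time slot and an induction on time, and it constructs no coupling and no intermediate policy. It covers every tie-breaking rule for MWM and every causal, possibly randomized, competing policy.
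\end{abstract}

\section{Introduction}

A wireless access point with several orthogonal channels must decide, slot by slot, which user gets which channel. If a user can occupy only one channel at a time, the decision is a matching between queues and servers. The Maximum Weighted Matching (MWM) policy weighs each usable link by the length of its queue and picks a heaviest matching. It is throughput optimal \cite{TE92,KLS}, but throughput optimality says little about delay. Halabian, Lambadaris and Lung \cite{HLL} showed that in the symmetric Bernoulli system MWM is delay optimal as well: at every time, it stochastically minimizes each cost in a large class $\mathcal F$ that contains the total backlog. In this paper, we prove that theorem, for the same model and the same class, by a much shorter argument.

Results of this type go back to \cite{TE93}, where serving the longest connected queue was shown to be delay optimal for one server. In \cite{GMT}, a coupling argument based on an ordering of queue vectors extended this to a bank of servers with common connectivity. The proof in \cite{HLL} follows that approach. It improves an arbitrary policy by one ``balancing server reallocation'' at a time, couples the entire future after each improvement, and passes to a limiting policy. The full proofs of its three lemmas are deferred to a technical report.

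The closest earlier work is the long version \cite{HLVL}, which gives that argument in detail; we know of no simpler proof in the literature. It uses five lemmas, of which two rest on graph arguments and two on couplings. Two of the five serve to show that all MWM policies have the same cost. The work in \cite{HLVL} also covers more general permutation invariant inputs, as well as random service failures, which are not part of the theorem of \cite{HLL} and are not treated here.

Our tools are classical. Showing that the dynamic programming operator of each event preserves a class of cost functions is a standard method, surveyed by Koole \cite{Koole}. In \cite{KJ}, dynamic programming gave delay optimality for two queues in a related model, where several servers may work on one queue. Our Lemma~\ref{l1} uses the alternating paths of Berge \cite{Berge}. It replaces the graph lemmas of \cite{HLL,HLVL}, and it is an instance of a known phenomenon: greedy solutions on matroids and polymatroids are optimal for many objectives at once \cite{Gale,Tamir} (see \cite{DCV} for a recent use in adversarial online allocation). We prove the lemma directly, and no cited result is assumed.

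What shortens the proof is the following observation. A balancing interchange involves two queues whose lengths differ by at least two. A round of service, or a round of arrivals, changes this difference by at most one. So the comparison between the two states survives either event, with the \emph{same} matching or the \emph{same} arrivals applied to both. This shows that $\mathcal F$ is closed under dynamic programming, and it removes the need to follow two systems through time.

Section~\ref{model} sets up the model, and Section~\ref{background} recalls MWM and stochastic ordering. The whole proof is in Section~\ref{main}. Section~\ref{conc} concludes.

\section{Model Description}\label{model}

There are $N$ queues with unlimited buffers and $K$ servers, and the slots are $t=1,2,\dots$. The vector $X(t)\in\mathbb Z_+^N$ lists the queue lengths at the end of slot $t$. In slot $t$, queue $n$ is connected to server $k$ if $C_{n,k}(t)=1$, and it receives $A_n(t)$ new packets. The $C_{n,k}(t)$ are Bernoulli with parameter $p$, the $A_n(t)$ are Bernoulli with parameter $\lambda$, and all these variables are independent.

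A \emph{matching} $M$ is a set of queue--server edges $(n,k)$ with no common endpoints. For a connectivity matrix $c$, let $s(c,M)\in\{0,1\}^N$ indicate the queues that $M$ joins to a connected server. Each such queue loses one packet if it has any, and then the arrivals are added. Thus, if $M(t)$ is the matching used in slot $t$,
\begin{equation}\label{evol}
X(t)=\big(X(t-1)-s(C(t),M(t))\big)^+ +A(t),
\end{equation}
where the positive part is taken in each coordinate.

A \emph{policy} chooses $M(t)$ as a function of $C(t)$ and the history
\[
H(t-1)=\big(U,\,X(0),\,(C(\tau),A(\tau))_{\tau\le t-1}\big).
\]
Here $U$ carries any randomization used by the policy, and $(U,X(0))$ is independent of the arrivals and connectivities. The history determines all earlier states and decisions. Policies are compared under the same, arbitrary, distribution of $X(0)$.

Apart from the values being $0$ or $1$, we use only two properties of the inputs.
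\begin{itemize}
\item[] \textbf{P1}: $H(t-1)$, $C(t)$ and $A(t)$ are independent.
\item[] \textbf{P2}: Relabeling the queues changes neither the law of $C(t)$ nor the law of $A(t)$.
\end{itemize}
Throughout, $e_n$ is the $n$th unit vector and $\triangle$ denotes symmetric difference.

\section{Background}\label{background}

\subsection{Maximum Weighted Matching}

Given queue lengths $x$ and connectivities $c$, the edge $(n,k)$ has weight $x_nc_{n,k}$, and a matching has weight
\[
w(M)=\sum_{(n,k)\in M}x_nc_{n,k}.
\]
An \emph{MWM policy} is any policy for which, in every slot $t$, the matching $M(t)$ maximizes $w$ with $x=X(t-1)$ and $c=C(t)$. Ties may be broken in any causal way.

\subsection{Stochastic Ordering}

For real-valued processes $V$ and $W$, the notation $V\le_{st}W$ means, as in \cite{HLL}, that
\[
\Pr(V(t)>r)\le\Pr(W(t)>r)
\]
for every slot $t$ and every real $r$. For nonnegative processes, integrating over $r\ge0$ gives $E[V(t)]\le E[W(t)]$.

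\section{Optimality of MWM}\label{main}

We begin with the ordering and the cost class of \cite{HLL}.

\begin{defin}
For $x,\tilde x\in\mathbb Z_+^N$, write $\tilde x\preceq x$ in each of the following cases.
\begin{itemize}
\item[] \textbf{D1} (reduction): $\tilde x_n\le x_n$ for every $n$.
\item[] \textbf{D2} (swap): $\tilde x$ is $x$ with two coordinates exchanged.
\item[] \textbf{D3} (balancing interchange): $\tilde x=x+e_n-e_m$, where $x_m\ge x_n+2$.
\end{itemize}
Let $\preceq_p$ be the transitive closure of $\preceq$. The class $\mathcal F$ consists of all $f:\mathbb Z_+^N\to\mathbb R$ such that $f(\tilde x)\le f(x)$ whenever $\tilde x\preceq_p x$.
\end{defin}

To verify that $f\in\mathcal F$, it is enough to check D1, D2 and D3. Monotonicity under D2 says exactly that $f$ is symmetric. The total backlog $\sum_n x_n$ is one member of $\mathcal F$. We will twice use the fact that, for $v\in\mathbb Z_+^N$,
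\begin{equation}\label{move}
v_n<v_m\quad\Longrightarrow\quad v+e_n-e_m\preceq v .
\end{equation}
Indeed, this is D2 if $v_m-v_n=1$, and D3 otherwise.

\begin{defin}
A policy with queue process $\tilde X$ \emph{dominates} a policy with queue process $X$ if $f(\tilde X)\le_{st}f(X)$ for every $f\in\mathcal F$.
\end{defin}

The first lemma says that a heaviest matching is best within one slot.

\begin{lem}\label{l1}
Fix $x$ and $c$, and put $y(M)=(x-s(c,M))^+$. If $M^*$ has maximum weight, then $y(M^*)\preceq_p y(M)$ for every matching $M$.
\end{lem}

\begin{IEEEproof}
Deleting an edge of weight zero changes neither $w$ nor $y$, so we may restrict attention to matchings whose edges all have positive weight. Such a matching removes one packet from each queue it covers, and its weight is the total length of those queues.

We use induction on $|M\triangle M^*|$, the case $M=M^*$ being trivial. Let $P$ be the edge set of a connected component of $M\triangle M^*$. It is a path or a cycle whose edges alternate between $M$ and $M^*$, and no other edge of $M\cup M^*$ touches it. Hence $M'=M\triangle P$ and $M^*\triangle P$ are matchings, and
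\begin{equation}\label{gain}
w(M')-w(M)=w(M^*)-w(M^*\triangle P)\ge0 .
\end{equation}
Since $|M'\triangle M^*|<|M\triangle M^*|$, induction gives $y(M^*)\preceq_p y(M')$. It remains to show that $y(M')\preceq y(M)$.

The matchings $M$ and $M'$ cover the same vertices, except for the two ends of $P$ when $P$ is a path. If both ends are queues, the path has even length, so exactly one of its two end edges lies in $M$. Therefore, in passing from $M$ to $M'$, at most one queue loses service and at most one gains it.

If no queue loses service, D1 applies. If queue $n$ loses service, then $x_n>0$, so \eqref{gain} forces some queue $m$ with $x_m\ge x_n$ to gain it. In this case
\[
y(M')=y(M)+e_n-e_m
\]
and $y_n(M)=x_n-1<x_m=y_m(M)$, so \eqref{move} applies.
\end{IEEEproof}

Next, let $A$ and $C$ be distributed as $A(t)$ and $C(t)$. For a bounded function $f$, define the arrival and service operators
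\begin{align*}
(T_af)(x)&=E\big[f(x+A)\big],\\
(T_sf)(x)&=E\Big[\min_M f\big((x-s(C,M))^+\big)\Big],
\end{align*}
where the minimum runs over the finite set of all matchings. The second lemma says that neither operator leads out of $\mathcal F$.

\begin{lem}\label{l2}
If $f\in\mathcal F$ is bounded, then $T_af$ and $T_sf$ are bounded and belong to $\mathcal F$.
\end{lem}

\begin{IEEEproof}
Boundedness is clear. Since $f$ is symmetric and relabeling the queues only permutes the set of matchings, P2 shows that $T_af$ and $T_sf$ are symmetric. This settles D2.

Now let $\tilde x\preceq x$ by D1 or D3. We claim that
\begin{equation}\label{shift}
(\tilde x+d)^+\preceq(x+d)^+
\end{equation}
for every $d\in\{0,1\}^N\cup\{0,-1\}^N$. The lemma then follows: put $d=A$ or $d=-s(C,M)$, apply $f$, and note that minima and expectations preserve inequalities.

Under D1 the claim is immediate. Under D3, we have $\tilde x=x+e_n-e_m$ with $x_m\ge x_n+2$. Put $u=x+d$. Then $u_m\ge1$, and $u_m>u_n$ because $|d_m-d_n|\le1$. If $u_n\ge0$, the left side of \eqref{shift} is $u^++e_n-e_m$, and \eqref{move} applies. Otherwise $u_n=-1$, the left side is $u^+-e_m$, and D1 applies.
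\end{IEEEproof}

The theorem of \cite{HLL} now follows by induction on time.

\begin{theor}\label{thm}
Every MWM policy dominates every server assignment policy.
\end{theor}

\begin{IEEEproof}
Let $X^*$ be the queue process of an MWM policy and $X$ that of an arbitrary policy. We show that, for each $t\ge0$,
\begin{equation}\label{goal}
E[f(X^*(t))]\le E[f(X(t))]\quad\text{for all bounded }f\in\mathcal F.
\end{equation}
For $t=0$ the two sides are equal. Let $t\ge1$, take a bounded $f\in\mathcal F$, and put $g=T_af$ and $h=T_sg$. By Lemma~\ref{l2}, $g$ and $h$ are bounded members of $\mathcal F$. By \eqref{evol} and P1,
\begin{align}
E[f(X(t))]
&=E\Big[g\big((X(t-1)-s(C(t),M(t)))^+\big)\Big]\nonumber\\
&\ge E\Big[\min_M g\big((X(t-1)-s(C(t),M))^+\big)\Big]\nonumber\\
&=E[h(X(t-1))].\label{step}
\end{align}
For the MWM policy, \eqref{step} holds with equality, because $g\in\mathcal F$ and Lemma~\ref{l1} show that any maximum weight matching attains the minimum. The induction hypothesis, applied to $h$, therefore gives
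\begin{align*}
E[f(X^*(t))]&=E[h(X^*(t-1))]\\
&\le E[h(X(t-1))]\le E[f(X(t))],
\end{align*}
which is \eqref{goal}.

Finally, for any $f\in\mathcal F$, bounded or not, and any real $r$, the indicator of $\{x:f(x)>r\}$ is a bounded member of $\mathcal F$. Applying \eqref{goal} to it yields $\Pr(f(X^*(t))>r)\le\Pr(f(X(t))>r)$.
\end{IEEEproof}

\emph{Remark.} A coupling compares several slots jointly, and the induction above does so too. Let $\Phi(x^0,\dots,x^t)$ be bounded and belong to $\mathcal F$ in each argument separately. Apply $T_sT_a$ to its last argument. The result is again in $\mathcal F$ in each argument: in the last by Lemma~\ref{l2}, and in the others because minima and expectations preserve inequalities. This remains true after setting $x^t=x^{t-1}$. Since $X(0),\dots,X(t-1)$ are functions of $H(t-1)$, they can be held fixed in \eqref{step}, and the same induction gives
\[
E[\Phi(X^*(0),\dots,X^*(t))]\le E[\Phi(X(0),\dots,X(t))].
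\]
In particular, MWM stochastically minimizes the accumulated cost $\sum_{\tau\le t}f(X(\tau))$ for every $f\in\mathcal F$ and every $t$.

\section{Conclusions}\label{conc}

We derived the delay optimality theorem of Halabian, Lambadaris and Lung from two facts about a single slot. A maximum weight matching leaves a queue vector that is least in the order $\preceq_p$, and the arrival and service operators preserve the costs that are monotone in this order. The structure of matchings is needed only for the first fact, and the symmetry of the inputs only for the second. Together they show that any MWM policy attains the dynamic programming minimum for every cost in $\mathcal F$ and every horizon.

\begin{thebibliography}{99}

\bibitem{TE92}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, pp.~1936--1948, 1992.

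\bibitem{KLS}
K.~Kar, X.~Luo, and S.~Sarkar, ``Throughput-optimal scheduling in multichannel access point networks under infrequent channel measurements,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7, no.~7, pp.~2619--2629, 2008.

\bibitem{HLL}
H.~Halabian, I.~Lambadaris, and C.-H.~Lung, ``Delay optimal server assignment to symmetric parallel queues with random connectivities,'' arXiv:1112.1863, 2011.

\bibitem{TE93}
L.~Tassiulas and A.~Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~2, pp.~466--478, 1993.

\bibitem{GMT}
A.~Ganti, E.~Modiano, and J.~N.~Tsitsiklis, ``Optimal transmission scheduling in symmetric communication models with intermittent connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~3, pp.~998--1008, 2007.

\bibitem{HLVL}
H.~Halabian, I.~Lambadaris, Y.~Viniotis, and C.-H.~Lung, ``Optimal server assignment in multi-server queueing systems with random connectivities,'' arXiv:1112.1178, 2011.

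\bibitem{Koole}
G.~Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stoch. Syst.}, vol.~1, no.~1, pp.~1--76, 2006.

\bibitem{KJ}
S.~Kittipiyakul and T.~Javidi, ``Delay-optimal server allocation in multiqueue multiserver systems with time-varying connectivities,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp.~2319--2333, 2009.

\bibitem{Berge}
C.~Berge, ``Two theorems in graph theory,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~43, no.~9, pp.~842--844, 1957.

\bibitem{Gale}
D.~Gale, ``Optimal assignments in an ordered set: An application of matroid theory,'' \emph{J. Combin. Theory}, vol.~4, no.~2, pp.~176--180, 1968.

\bibitem{Tamir}
A.~Tamir, ``Least majorized elements and generalized polymatroids,'' \emph{Math. Oper. Res.}, vol.~20, no.~3, pp.~583--589, 1995.

\bibitem{DCV}
R.~N.~Deo-Campo Vuong, ``Optimal online equitable allocation with indivisible resources,'' arXiv:2606.08328, 2026.

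\end{thebibliography}

\end{document}
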